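# Attainable Shapes of the Magnetization Enumerator for Gallager Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The magnetization enumerator $\mathcal M(m)$ of a Gallager code is usually pictured as a concave arch whose upper edge recedes as the noise grows. We examine how much of this picture can be proved for the binary symmetric channel. For random regular codes with fixed column weight $C\ge3$ and row weight $K\to\infty$, we compute the quenched enumerator for $1-m$ of order $1/K$. It fails to be concave below an explicit noise level, which lies far above the decoding threshold. For uniform noise, we show that the deficit of $\mathcal M$ from the random code value is asymptotically monotone for all linear codes, and that nothing else restricts its rescaled local shape. Every continuous, non-negative, non-increasing deficit is approximated, in a window near $m=1$, by specially built regular Gallager codes of large degree and linear distance. Finally, raising the noise can reduce the mean distance from the received word to a sparse code. The worst possible factor is exactly two.

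## 1 Introduction

Van Mourik, Saad and Kabashima [1] read the critical noise level $p_c$ of a Gallager code off a single curve. This is the entropy $\mathcal M(m)$ of the noise candidates that have magnetization $m$ and satisfy the parity checks. Two qualitative features enter their discussion. They use concavity of $\mathcal M$ (called convexity in [1]) to compare decoding schemes, and they observe numerically that its upper edge $m_+(p)$ does not increase with the noise $p$. We ask whether these features can be promoted to theorems, and what the best replacements are.

The annealed enumerator of the regular ensemble is known for the code itself [2] and for its cosets [3]. For the code itself it has a well-known convex stretch at small weights. It only bounds the quenched enumerator from above, however. Second moment calculations give lower bounds at zero syndrome [4,5]. The replica method predicts a full phase diagram [1,6], but the rigorous results on conditional entropy [7,8] concern the single point $m=1-2p$. We know of no earlier description of the shapes that $\mathcal M$ can take.

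We obtain three results.

- **The random ensemble** (Theorem 1 and Corollary 1). For fixed $C\ge3$ and large $K$, we count the vectors of relative weight of order $1/K$ simultaneously in all cosets of syndrome density at most $3/4$. The limiting curve is concave exactly when $\lim Kp$ is at least an explicit constant. In particular, concavity fails at $p_c$.
- **The attainable shapes** (Theorems 2 and 3). At $p=1/2$, the deficit of $\mathcal M$ from the random code value cannot increase with the weight. Locally and up to scale this is the only restriction, even among regular Gallager codes of linear distance. After rescaling and adding an affine function, *any* continuous function is close to a piece of the enumerator of such a code.
- **The upper edge** (Theorem 4). The mean distance to the code satisfies a triangle inequality in $p$. At small noise and up to scale, this is the only restriction among sparse, not necessarily regular, codes.

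The examples have high rate and large degrees, which are fixed as the length grows. They do not contradict the values of $p_c$ reported in [1].

## 2 Gallager codes and their cosets

Let $A$ be a binary $r\times M$ parity check matrix with columns $a_1,\dots,a_M$ and rate $R=1-\operatorname{rank}(A)/M$. It is $(K,C)$-regular if it has $K$ ones per row and $C$ per column, in which case $r=CM/K$. We identify vectors with their supports and write $|n|$ for the Hamming weight. The *density* of a set of rows is its size divided by $r$. The binary entropy in nats is $h$, and "whp" means with probability tending to one as $M\to\infty$.

The true noise $n^o$ has independent bits of mean $p\le 1/2$. A vector of weight $xM$ has magnetization $1-2x$. We put
$$
B(z,w)=\#\{n: An=z,\ |n|\le w\},\qquad \mathcal M(1-2x)=\frac1M\ln B(An^o,xM).
$$
The enumerator in [1] fixes the weight exactly and omits $n^o$. Where it is positive, ours is the running maximum of that one, up to $O(\ln M/M)$. This convention avoids parity obstructions. The running maximum of a concave function is concave, so our counterexamples apply to both definitions.

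We need only three properties of a random regular matrix.

**Lemma 1.** *Fix $C\ge3$ and a sufficiently large $K$. A uniformly random $(K,C)$-regular matrix whp satisfies the following.*

(a) *For all disjoint row sets $S,S'$ of densities $y,y'$ and all $0\le i\le C$, the fraction of columns with $i$ ones in $S$ and $C-i$ in $S'$ is within $K^{-1/3}$ of $\binom Ci y^i y'^{\,C-i}$.*

(b) *Every nonempty row set $Y$ of density at most $K^{-1/6}$ is met at least twice by fewer than $K^{0.9}|Y|$ columns.*

(c) *No two rows share three columns.*

*Proof.* We use the configuration model, which is simple with probability bounded away from zero.

In (a), the mean fraction is correct up to $O(1/M)$, and switching two edges changes the count by at most 2. Azuma's inequality for random matchings [9] bounds the failure probability by $2\exp(-\Omega_C(K^{-2/3}M))$. There are only $(C+1)3^{CM/K}$ choices of $(S,S',i)$.

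In (b), let $Y$ have density $y$ and put $q=\lceil K^{0.9}|Y|\rceil$. The failure probability for $Y$ is at most
$$
\binom Mq(C^2y^2/2)^q\le(eCK^{0.1}y/2)^q\le y^{q/3}.
$$
There are at most $(e/y)^{|Y|}$ sets of this size, and the sum over sizes is $o(1)$.

The expected number of violations of (c) is $O(1/M)$. ∎

## 3 The random walk approach

Adding columns to a syndrome one at a time defines a walk on $\{0,1\}^r$, and solutions of $An=z$ give walks from $z$ to $0$. By Lemma 1(a), the weight of the current syndrome is almost a Markov chain. This lets us count solutions for a fixed matrix.

Put $g_\sigma(t)=(1-\sigma)\tanh t+\sigma\coth t$. For $\lambda>\sigma$ define
$$
\phi(\lambda,\sigma)=\min_{t>0}\Big[\lambda\ln\frac{\lambda}{et}+(1-\sigma)\ln\cosh t+\sigma\ln\sinh t\Big].\tag{1}
$$
The function $t\,g_\sigma(t)$ increases from $\sigma$ to $\infty$, and the minimizer is the unique solution of $t\,g_\sigma(t)=\lambda$.

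**Theorem 1.** *Fix $C\ge3$ and $\kappa,\varepsilon>0$. For all sufficiently large $K$, a random $(K,C)$-regular matrix whp has the following property. For every $z\in\operatorname{Im}A$ of density $\sigma\le3/4$ and every $\lambda\in[\sigma+\kappa,1/\kappa]$,*
$$
\Big|\frac1r\ln B\Big(z,\frac{\lambda r}{C}\Big)-\frac\lambda C\ln\frac{eK}\lambda-\phi(\lambda,\sigma)\Big|\le\varepsilon .\tag{2}
$$

Note that $\lambda r/C=\lambda M/K$. The expression in (2) is the large $K$ form of the annealed formula [3]; the theorem says that each of these cosets attains it. Below, $o_K(1)$ denotes a quantity that vanishes as $M\to\infty$ and then $K\to\infty$.

For the upper bound let $F_t(z)=(\cosh t)^{r-|z|}(\sinh t)^{|z|}$.

**Lemma 2.** *Fix $C$, $L>0$ and $\eta\in(0,1)$. Let $K$ and then $M$ be large, and assume Lemma 1(a). For all $z$, all $c\ge\eta$ and all integers $w=\lambda r/C$ with $0\le\lambda\le L$,*
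$$
B(z,w)\le e^{\eta r}\,\frac{M^w}{w!}\,\Big(\frac ce\Big)^{\lambda r}F_{\eta+\lambda/c}(z).\tag{3}
$$

*Proof.* Let $(Tf)(z)=M^{-1}\sum_jf(z+a_j)$, and let $z$ have density $\sigma$. Adding a column with $i$ ones in $z$ multiplies $F_t(z)$ by $(\coth t)^i(\tanh t)^{C-i}$. Property (a) therefore gives, uniformly in $t\ge\eta$,
$$
TF_t(z)\le(1+o_K(1))\,g_\sigma(t)^C F_t(z).
$$
Now $g^C\le(c/e)^Ce^{Cg/c}$ for every $g>0$. Also $\partial_t\ln F_t(z)=r\,g_\sigma(t)$, and $g_\sigma'$ is uniformly bounded on $[\eta,\infty)$. Hence
$$
TF_t\le(1+o_K(1))\,(c/e)^C\,F_{t+C/(cr)}.
$$
Each solution of weight exactly $w$ gives $w!$ walks from $z$ to $0$, and $F_\eta(0)\ge1$. So there are at most $(M^w/w!)\,T^wF_\eta(z)$ such solutions. Iterating the last display bounds this by the right side of (3), with $e^{\eta r/2}$ in place of $e^{\eta r}$.

This bound increases with $w$, because $F_t$ increases with $t$ and $(M/w)(c/e)^C\ge(K/L)(\eta/e)^C\ge1$. Summing over weights up to $w$ proves (3). ∎

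For the lower bound we steer the walk close to $0$ and then absorb what is left, in the spirit of the absorbing method [10]. Put $\zeta=K^{-1/(20C)}$.

**Lemma 3.** *Let $K$ and $M$ be large and assume Lemma 1(a)–(c). Every $z$, of even weight if $C$ is even, is a sum of at most $|z|+2\zeta r$ columns.*

*Proof.* By (c), each row lies in at least $K/C$ columns that are otherwise pairwise disjoint. Divide the rows into groups of size between $K$ and $2K$, and put each row in a set $U_0$ independently with probability $\zeta$. Consider two kinds of bad event:

- a given row lies in fewer than $K^{0.95}/(2C)$ columns whose other rows all belong to $U_0$;
- a given group has more than a fraction $2\zeta$ of its rows in $U_0$.

By Chernoff's bound each has probability at most $\exp(-K^{0.9})$. Each depends on a number of others that is polynomial in $K$. The Lovász local lemma [11] gives a set $U_0$ avoiding all of them.

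Choose $U\supseteq U_0\cup z$ with $\zeta r\le|U|\le|z|+2\zeta r$, and let $J$ be the set of columns contained in $U$. Suppose that $Y\subseteq U$ meets every column of $J$ in an even number of rows. Let $y,y'$ be the densities of $Y$ and $U\setminus Y$.

If $C$ is even, then $U\setminus Y$ has the same property, so we may assume $y'\ge\zeta/2$. If $C$ is odd, no column is contained in $Y$. Then (a) gives $y^C\le K^{-1/3}$, and again $y'\ge\zeta/2$.

No column has one entry in $Y$ and $C-1$ in $U\setminus Y$. Thus (a) gives $y\le K^{-1/3}(2/\zeta)^{C-1}\le K^{-1/6}$. On the other hand, at least $|Y|K^{0.95}/(2C^2)$ columns of $J$ meet $Y$, and each meets it at least twice. By (b), $Y$ is empty.

Consequently $J$ spans all vectors supported in $U$ when $C$ is odd, and all those of even weight when $C$ is even. A basis chosen from $J$ expresses $z$ with at most $|U|$ columns. ∎

*Proof of Theorem 1.* In the stated range, the minimizer $t$ in (1) and the ratio $\lambda/t$ stay in a compact subset of $(0,\infty)$. The upper bound follows from Lemma 2 with $c=\lambda/t$ and small $\eta$, together with Stirling's formula. The lower bound takes three steps.

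*The path.* If $\sigma<\zeta$, first add columns disjoint from the current syndrome until its density reaches $\zeta$. They exist by (a), and at most $\zeta r$ are needed. Let $\sigma_1\ge\zeta$ be the resulting density, with $\sigma_1=\sigma$ if nothing was added.

Put $\lambda_1=\lambda-\sqrt\zeta$, solve $t\,g_{\sigma_1}(t)=\lambda_1$, and put $c=\lambda_1/t$. For $0\le s<\lambda_1$ define
$$
\tau=t-s/c,\qquad y(s)=\sinh\tau\cosh\tau\,(c-\tanh\tau),\qquad q(s)=\frac{y(s)\coth\tau}{c}.
$$
Direct calculation gives
$$
y(0)=\sigma_1,\qquad g_{y}(\tau)=c,\qquad 1-q=\frac{(1-y)\tanh\tau}{c},\qquad \frac{dy}{ds}=1-2q.
$$
On $[0,\lambda_1-\zeta]$ both $y$ and $1-y$ are $\Omega(\zeta^2)$. Indeed $\tau=\Omega(\zeta)$, $c-\tanh\tau\ge c-\tanh t=\Omega(\zeta)$, and $1-y=\sinh\tau\cosh\tau\,(\coth\tau-c)$ with $\coth\tau-c\ge\coth t-c=\Omega(1)$. At the right endpoint $y=O(\zeta)$.

Let $G(s)=(1-y)\ln\cosh\tau+y\ln\sinh\tau$, which tends to $0$ as $s\to\lambda_1$. The binary relative entropy satisfies
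$$
\mathrm{KL}(q\|y)=(1-2q)\ln\tanh\tau-\ln c=G'(s)+1-\ln c .
$$
Therefore
$$
\int_0^{\lambda_1}\mathrm{KL}(q\|y)\,ds=-\phi(\lambda_1,\sigma_1).\tag{4}
$$

*Counting walks along the path.* Put $w_1=\lfloor(\lambda_1-\zeta)r/C\rfloor$ and $s_j=Cj/r$. Write $b_y(i)=\binom Ci y^i(1-y)^{C-i}$. Draw independent integers $i_j\sim b_{q(s_j)}$ for $0\le j<w_1$. A walk *follows* $(i_j)$ if the column added at step $j$ has $i_j$ ones in the current syndrome. That step changes the syndrome weight by $C-2i_j$.

By Hoeffding's inequality and (4), the following both hold with probability at least $1/2$. First, the density after $j$ steps is within $M^{-1/3}$ of $y(s_j)$ for every $j\le w_1$. Second,
$$
\prod_j b_{y(s_j)}(i_j)\ \ge\ e^{r\phi(\lambda_1,\sigma_1)-o(r)}\prod_jb_{q(s_j)}(i_j).
$$
Fix such a sequence. Each $b_{y(s_j)}(i_j)$ is $\Omega(\zeta^{2C})=\Omega(K^{-0.1})$. The error in (a) is $K^{-1/3}$, and only a fraction $O(1/K)$ of the columns has been used. So step $j$ can be made with at least $(1-o_K(1))M\,b_{y(s_j)}(i_j)$ unused columns.

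Summing over the sequences and forgetting the order of the columns, we obtain at least
$$
\frac{M^{w_1}}{w_1!}\exp\big(r[\phi(\lambda_1,\sigma_1)-o_K(1)]\big)
$$
sets of $w_1$ columns, each leaving a residual syndrome of weight $O(\zeta r)$.

*Absorption.* Each residual lies in $\operatorname{Im}A$, so Lemma 3 cancels it with $O(\zeta r)$ columns. Including the preliminary columns, we obtain a solution of $An=z$ of weight at most $w_1+O(\zeta r)\le\lambda r/C$. This solution is within distance $O(\zeta r)$ of the set it came from, so it arises from at most $\exp(O(\zeta r\ln K))$ sets. Since $\sqrt\zeta\ln K\to0$ and $\phi$ is continuous, the lower bound follows. All estimates are uniform in $z$ and $\lambda$. ∎

## 4 Qualitative picture

We now apply Theorem 1 to the syndrome produced by the channel. Define $\lambda_C^*$ by
$$
\tanh\lambda_C^*=\max_{t>0}\ \tanh^2t\ \frac{2(C-1)t-\sinh2t}{2(C-1)t+\sinh2t}.\tag{5}
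$$
It is positive for every $C\ge3$; for example, $\lambda_3^*\approx0.07$. Let $p_c$ be the supremum of the noise levels below which MAP decoding succeeds whp.

**Corollary 1.** *Fix $C\ge3$ and take the random regular ensemble. Let $M\to\infty$ and then $K\to\infty$, with $Kp\to\lambda_0\in[0,\infty)$. Put $\sigma_0=(1-e^{-2\lambda_0})/2$. For every $\lambda>\sigma_0$, in probability,*
$$
\frac KC\,\mathcal M\Big(1-\frac{2\lambda}K\Big)-\frac\lambda C\ln K\ \longrightarrow\ \psi(\lambda)=\frac\lambda C\ln\frac e\lambda+\phi(\lambda,\sigma_0).
$$
*The function $\psi$ is concave if and only if $\lambda_0\ge\lambda_C^*$. Moreover $Kp_c\to0$. Hence, for large $K$ and every $p\le p_c$, the enumerator whp violates concavity in the range where it is positive, by an amount independent of $M$.*

*Proof.* The syndrome density concentrates at $(1-(1-2p)^K)/2$, which tends to $\sigma_0$. The limit then follows from Theorem 1.

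Write $g=g_{\sigma_0}$ and $\lambda=t\,g(t)$. Differentiating (1) gives $C\psi'(\lambda)=(C-1)\ln g(t)-\ln t$. Thus $\psi''>0$ exactly where $(C-1)t\,g'(t)>g(t)$, that is, where
$$
\frac{\sigma_0}{1-\sigma_0}<\tanh^2t\ \frac{2(C-1)t-\sinh2t}{2(C-1)t+\sinh2t}.
$$
The left side equals $\tanh\lambda_0$, which proves the criterion.

If $\lambda_0>0$, choose $\lambda\in(\sigma_0,\lambda_0)$. For large $K$ there are then whp exponentially many candidates lighter than $n^o$, and decoding fails. So $Kp_c\to0$.

Finally, take three points at which $\psi$ strictly violates concavity for $\lambda_0=0$. By the uniformity in Theorem 1, the violation persists for all $p\le p_c$ when $K$ is large. The term $(\lambda/C)\ln K$ is linear in $\lambda$ and makes $\mathcal M$ positive at all three points. ∎

In the random ensemble, therefore, enough noise restores concavity on this scale. We next show that no such statement holds for all regular codes.

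## 5 Attainable shapes - results

For $0<x\le1/2$ define the *deficit*
$$
\Delta(x)=h(x)-(1-R)\ln2-\mathcal M(1-2x).
$$
The first two terms are the annealed value for a uniform syndrome. We begin with a general restriction, which is a relative of Mrs. Gerber's lemma [12].

**Theorem 2.** *Take any sequence of linear codes, $p=1/2$ and $0<x<x'\le1/2$. If $\Delta(x)\le d_0$ with probability at least $1/2$, then for every $\varepsilon>0$, whp, $-\varepsilon\le\Delta(x')\le d_0+\varepsilon$.*

*Proof.* We may assume that $A$ has full rank. The lower bound is Markov's inequality.

By pigeonhole there are a weight $w_0\le xM$ and a set of at least $2^r/(2M+2)$ cosets, each containing at least $e^{M(h(x)-d_0)}2^{-r}/(M+1)$ vectors of weight $w_0$. Choose one of these cosets uniformly, and then one of these vectors uniformly. Its law is at most $2(M+1)^2e^{Md_0}$ times the uniform law on vectors of weight $w_0$.

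Fix $x''\in(x,x')$ with $h(x')-h(x'')\le\varepsilon/2$. Flip the bits independently, with a common probability chosen so that the result $n'$ has mean weight $x''M$. This operation commutes with permutations and adds an independent vector to the syndrome. Hence, for all $v$ and $z$,
$$
\Pr(n'=v)\le \frac{2(M+1)^2e^{Md_0}}{\binom M{|v|}},\qquad \Pr(An'=z)\le(2M+2)2^{-r}.
$$
Call $z$ *poor* if $B(z,x''M+M^{2/3})<e^{M(h(x'')-d_0-\varepsilon/2)}2^{-r}$. Whp $|n'|$ is within $M^{2/3}$ of $x''M$, so the first bound shows that $An'$ is whp not poor. The second bound then shows that at least a fraction $1/(4M+4)$ of all syndromes are not poor.

By concentration of measure on the cube, a uniform $n^o$ is whp within distance $M^{2/3}$ of a coset that is not poor. Translating the light vectors of that coset gives $\Delta(x')\le d_0+\varepsilon$. ∎

Our main result is that, as a restriction on the rescaled local shape, this cannot be improved.

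**Theorem 3.** *Let $0<a<b$, let $D:[a,b]\to[0,1]$ be continuous and non-increasing, and let $\varepsilon>0$ and $0<p_0\le1/2$. There are constants $K,C,\rho,\theta>0$ and a sequence of full rank $(K,C)$-regular matrices, with minimum distance linear in $M$, such that for each $p\in[p_0,1/2]$, whp,*
$$
|\Delta(\rho u)-\theta D(u)|\le\varepsilon\theta\qquad\text{for all }u\in[a,b].
$$
*On this window $\mathcal M$ is positive, and $h(\rho u)$ is within $\varepsilon\theta$ of a linear function of $u$.*

Thus $\mathcal M(1-2\rho u)/\theta$ equals an affine function minus $D(u)$, up to $2\varepsilon$. Any continuous function can be approximated by a Lipschitz one, and a Lipschitz function becomes monotone when a steep linear function is added. This gives the statement about arbitrary continuous functions made in the introduction.

**The construction.** We give blocks of checks the option of resetting their entire syndrome at a fixed cost in entropy. Each class of blocks will contribute one step to the deficit.

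Fix proportions $\alpha_j\ge0$ summing to one, and prices $\gamma_j>0$, for finitely many classes $j$. Let $C$ be large and odd, put $k=2(C-3)$, and let $K_0$ be a large multiple of $k$. Let $r$ be a multiple of $4kC$.

Divide the rows into four equal sectors, each sector into blocks of $k$ rows, and each block into two halves. Assign class $j$ to a fraction $\alpha_j+o(1)$ of the blocks. Set $A=[A_0\,|\,W]$, where $A_0$ is a random $(K_0,C)$-regular matrix. The matrix $W$ has $K_0$ columns for each block, each consisting of a head and a tail.

- The *head* is a set of $k/2$ rows of the block. In class $j$, each such set is used $\mu_j=\lfloor K_02^{-k}e^{-k\gamma_j}\rfloor$ times. The remaining columns, an even number, are *padding*; their heads are the two halves of the block, used equally often.
- The *tail* has one entry in each of the other three sectors. For each ordered pair of sectors these entries are assigned uniformly at random, subject to every target row receiving $K_0/k$ of them.

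Every column has weight $C$, and every row has weight $K=K_0(3/2+3/k)$. By Lemma 3, $A$ whp has full rank.

The minimum distance is whp linear. To see this, use the configuration model for $A_0$ and fix $\ell\le\delta_0M$ columns of $A$, with $\delta_0$ small. Place their heads first, and then reveal their random entries, of which there are between $3\ell$ and $C\ell$. If the columns sum to zero, at least half of these entries land on a row that is already occupied. Each does so with conditional probability at most $8C\ell/r$. The expected number of codewords of weight $\ell$ is therefore at most
$$
\binom M\ell2^{C\ell}(8C\ell/r)^{3\ell/2}\le\big(O_{K,C}(1)\sqrt{\ell/M}\,\big)^\ell ,
$$
and the sum over $1\le\ell\le\delta_0M$ is $o(1)$.

From now on, fix matrices with linear distance for which $A_0$ satisfies Lemma 1(a)–(c). The proof of Theorem 1 used only these properties, so it applies to $A_0$. Write $o_*(1)$ for a quantity that vanishes as $M\to\infty$, then $K_0\to\infty$, then $C\to\infty$. Put
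$$
d(t)=-\tfrac12\ln(1-e^{-4t}),\qquad \Gamma(t)=\sum_j\alpha_j\min\{d(t),\gamma_j\}.
$$

**Lemma 4.** *Fix $L>2$. For each $p\in[p_0,1/2]$, whp, for all $\lambda\in[2,L]$,*
$$
-\Gamma(\lambda-1)-o_*(1)\ \le\ \frac1r\ln B\Big(An^o,\frac{\lambda r}C\Big)-\frac\lambda C\ln K+\ln2\ \le\ -\Gamma(\lambda)+o_*(1).
$$
*The errors are uniform in $p$ and $\lambda$.*

*Proof.* Put $z=An^o$ and $w=\lambda r/C$, which we may take to be an integer. Since $(K/K_0)^w=e^{O(r/C)}$, we may replace $K$ by $K_0$.

Call a block *balanced* if $z$ has weight within $k^{2/3}$ of $k/4$ on each half. By Lemma 1(c), any nonempty sum of rows of a block has weight at least $K_0-2k$. Every nontrivial Fourier coefficient of the law of $z$ on the block is thus at most $(1-2p_0)^{K_0-2k}$, and this law tends to uniform as $K_0\to\infty$. One noise bit affects at most $C$ blocks. By bounded differences, whp all but a fraction $o_*(1)$ of the blocks are balanced.

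*Upper bound.* Let $P_t$ be the law of independent bits of mean $(1-e^{-2t})/2$, so that $P_t(z)=e^{-tr}F_t(z)$. Fix $\eta\in(0,1)$. Condition on the part $v$ of a solution that lies in $W$, and apply Lemma 2 to $A_0$ with $c=1$. Since $(K_0r/C)^{w'}/w'!\le K_0^{w'}e^{r/C}$ for every $w'$,
$$
B(z,w)\le(w+1)\,e^{2\eta r+r/C}K_0^w\max_{\eta\le t\le\lambda+\eta}\ \sum_{|v|\le w}K_0^{-|v|}P_t(z+Wv).
$$
Deleting the tails changes each term by a factor of at most $(\coth\eta)^{3w}=e^{O(r/C)}$. After deleting them and dropping the restriction on $|v|$, the sum factorizes over the blocks.

Within one block $\sum_vK_0^{-|v|}\le e$, so every factor is at most $e$. In a balanced block of class $j$ there are two kinds of term.

- Choices using only padding leave the block balanced. Together they contribute at most $\exp(-k[\ln2+d(t)]+O(k^{2/3}))$.
- For the other choices, single out one column that is not padding and sum over it first. Because $P_t$ is a probability law, these contribute at most $e\mu_j/K_0\le e\,2^{-k}e^{-k\gamma_j}$.

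The product over the blocks is thus at most $\exp(-r[\ln2+\Gamma(t)-o_*(1)])$. Since $\Gamma$ is continuous and non-increasing, and $\eta$ is arbitrary, the upper bound follows.

*Lower bound.* Let $I=\{j:\gamma_j<d(\lambda-1)\}$, $\alpha=\sum_{j\in I}\alpha_j$ and $\lambda'=\lambda-\alpha/2$. Choose $t$ with
$$
t\,[\alpha+(1-\alpha)\coth2t]=\lambda'.
$$
Since $t\le t\coth2t\le t+1/2$, we have $\lambda-1\le t\le\lambda$. Put $\nu=(1-e^{-2t})/2$ and $\sigma'=\alpha\nu+(1-\alpha)/2$. As $g_\nu(t)=1$ and $g_{1/2}(t)=\coth2t$, this $t$ is the minimizer in $\phi(\lambda',\sigma')$. Hence
$$
\begin{aligned}
\phi(\lambda',\sigma')&=\big[\lambda'\ln(\lambda'/t)-\lambda'+t\big]+(1-\sigma')\ln(1-\nu)+\sigma'\ln\nu\\
&\ge-\alpha h(\nu)-(1-\alpha)\,[\ln2+d(t)].
\end{aligned}\tag{6}
$$

In each balanced block of class $j\in I$, select one column whose head meets $z$ in $i=\lfloor(1-\nu)k/2\rfloor$ rows. If $z$ has weight $k'$ on the block, the number of choices is at least
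$$
\mu_j\binom{k'}{i}\binom{k-k'}{k/2-i}=K_0\exp\big(k[h(\nu)-\ln2-\gamma_j+o_*(1)]\big).
$$
Adding the head leaves weight $\nu k+O(k^{2/3})$ on the block.

In total $\ell=(\alpha+o_*(1))r/k$ columns are selected. The residual syndrome, including the $3\ell$ tail entries, has density $\sigma'+o_*(1)$. The remaining weight satisfies $C(w-\ell)/r=\lambda'+o_*(1)$. By Theorem 1, each selection has at least
$$
K_0^{w-\ell}\exp\big(r[\phi(\lambda',\sigma')-o_*(1)]\big)
$$
completions in $A_0$. Multiplying the counts and using (6), we get
$$
B(z,w)\ge K_0^w\exp\Big(-r\Big[\ln2+\sum_{j\in I}\alpha_j\gamma_j+(1-\alpha)d(t)+o_*(1)\Big]\Big).
$$
Since $d(t)\le d(\lambda-1)$, this is the lower bound. ∎

*Proof of Theorem 3.* After a small perturbation we may assume $D(a)>0$. Choose $a=u_0<\dots<u_{J-1}=b$ so that the drops $D_j=D(u_{j-1})-D(u_j)$ are at most $\varepsilon/4$. Add a last point $u_J=b+1$ with $D_J=D(b)$. For a large $\Lambda\ge2/a$ and $1\le j\le J$ set
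$$
\gamma_j=d(\Lambda u_j),\qquad\alpha_j=\theta_0D_j/\gamma_j,
$$
where $\theta_0$ makes the $\alpha_j$ sum to one. For $s\in\{0,1\}$,
$$
\frac{\Gamma(\Lambda u-s)}{\theta_0}=\sum_jD_j\min\Big\{1,\frac{d(\Lambda u-s)}{d(\Lambda u_j)}\Big\}.
$$
We have $d(t)\sim e^{-4t}/2$ as $t\to\infty$. Let $u\in[u_{i-1},u_i]$ with $i<J$. As $\Lambda\to\infty$, the minimum tends uniformly to $1$ for $j\ge i+1$ and to $0$ for $j\le i-2$. Since $\sum_{j>i}D_j=D(u_i)$, we can fix $\Lambda$ so that the sum is within $3\varepsilon/4$ of $D(u)$ throughout $[a,b]$.

Put $\rho=\Lambda/K$ and $\theta=\theta_0C/K$. For bounded $\lambda$ we have $(K/C)h(\lambda/K)=(\lambda/C)\ln K+O(1/C)$. Lemma 4 therefore gives
$$
\Gamma(\Lambda u)-o_*(1)\le\frac KC\,\Delta(\rho u)\le\Gamma(\Lambda u-1)+o_*(1).
$$
Taking $C$ and then $K_0$ large proves the approximation. A large $K_0$ also makes $\mathcal M$ positive on the window. Finally, $h(\rho u)=\rho u\ln(1/\rho)+O(\rho)$, and $\rho/\theta=\Lambda/(\theta_0C)$ can be made arbitrarily small. ∎

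## 6 Upper edge - results

Let
$$
\delta(p)=\frac1M\,\mathbb E\min\{|n|:An=An^o\}
$$
be the mean relative distance from the received word to the code. The minimum is a 1-Lipschitz function of $n^o$, so it concentrates. Whenever $\delta(p)$ stays below $p$ by a constant, the minimizer is whp not $n^o$, and the edge studied in [1] is $m_+(p)=1-2\delta(p)+o(1)$.

In the limit of Corollary 1 we have $K\delta(p)\to(1-e^{-2\lambda_0})/2$. The upper bound is Theorem 1, and the lower bound holds because a column changes only $C$ checks. This limit increases with the noise, in agreement with the observation in [1]. For general sparse codes much less is true.

Call a function $f$ *triangular* if $f(u)\le f(u_1)+f(u_2)$ whenever $|u_1-u_2|\le u\le u_1+u_2$. This is the condition familiar from metric-preserving functions [13].

**Theorem 4.** (i) *For every linear code, $\delta$ is triangular on $[0,1/2]$. In particular, $\delta(p)\le2\delta(p')$ whenever $p\le p'\le1/2$.*

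(ii) *Let $f:[0,1]\to[0,\infty)$ be continuous and triangular with $f(0)=0$, and let $0<\varepsilon<1$. There are $\rho,\theta>0$ and a sequence of codes with bounded row and column weights and linear minimum distance such that*
$$
|\delta(\rho u)-\theta f(u)|\le\varepsilon\theta\quad(0\le u\le1),\qquad \delta(p)\le p/2\quad(\varepsilon\rho\le p\le\rho).
$$

(iii) *The constant $2$ in* (i) *cannot be reduced, even for such codes above their critical noise level.*

Part (i) extends the standard comparison between covering radius and mean distance [14]. Related failures of monotonicity for random walks on Cayley graphs are studied in [15].

*Proof.* (i) Couple two bits of means $p_1,p_2$ so that both equal one with probability $(p_1+p_2-p)/2$. The triangle conditions make this possible, and the sum of the bits modulo 2 has mean $p$. Do this independently in every coordinate. Distance to a linear code is subadditive, so taking expectations proves the claim.

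(ii) Extend $f$ by the constant $f(1)$ on $[1,\infty)$. It remains triangular, since truncation at $1$ preserves the triangle inequalities. Fix $Q\ge3/\varepsilon$ and a large integer $k$. On $\{0,1\}^k$ define $\ell(0)=0$ and
$$
\ell(v)=\max\big\{1,\lceil Qf(|v|/\sqrt k)\rceil\big\}\qquad(v\ne0).
$$
Then $\ell(v+v')\le\ell(v)+\ell(v')$. For large $k$, every unit vector has $\ell=1$.

Build a matrix with $k$ main rows and $K_1$ copies of each unit column. For each $v\ne0$ add $\ell(v)$ extra bits, joined in a chain by $\ell(v)-1$ new checks of weight two. The first of these bits also enters the main rows in $v$. Suppose a syndrome equals $v$ on the main rows and vanishes elsewhere. Any solution uses each chain entirely or not at all, so by subadditivity its minimum weight is exactly $\ell(v)$.

Put $\rho=1/(K_1\sqrt k)$ and $p=\rho u$. As $K_1\to\infty$, the extra bits are noiseless with probability tending to one. The main syndrome bits become independent with mean $(1-e^{-2u/\sqrt k})/2$. The exceptional event contributes nothing in the limit, because the minimum weight never exceeds the number of rows.

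As $k\to\infty$, the main syndrome $v$ satisfies $|v|/\sqrt k\to u$ in probability, uniformly in $u\in[0,1]$. So for large $k$, and then large $K_1$, the expected minimum weight is within $2$ of $Qf(u)$.

Let $M_1$ be the length of this code. Take a direct sum of many copies, of total length $M$. Append the rows of a $(K',3)$-regular matrix of linear distance [2], with $K'\ge3M_1^2$. The resulting code has linear distance.

The direct sum is spanned by words of weight at most $M_1$. Any solution of the old checks differs from $n^o$ by a word of the direct sum. It can therefore be made to satisfy the $3M/K'$ new checks by adding at most $3M/K'$ of these spanning words. This raises the minimum weight by at most $M/M_1$.

It follows that $|M_1\delta(\rho u)-Qf(u)|\le3$, and we take $\theta=Q/M_1$. For $p\ge\varepsilon\rho$ we have $M_1p\ge\varepsilon\sqrt k$, which exceeds $2(Q\max f+3)$ when $k$ is large. This gives the second assertion.

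(iii) Let $f$ be piecewise linear through $(0,0)$, $(1/2,2)$ and $(1,1)$. If $f(u_1),f(u_2)\ge1$, the triangular inequality holds because $f\le2$. Otherwise we may assume $f(u_1)=4u_1$, and it holds because $f$ is 4-Lipschitz and $|u-u_2|\le u_1$. By (ii), the ratio $\delta(\rho/2)/\delta(\rho)$ can be made arbitrarily close to $2$, with MAP decoding failing at both noise levels. ∎

## 7 Conclusions

Concavity of the magnetization enumerator fails in the random regular ensemble itself once the row weight is large. On the scale $1-m=O(1/K)$ it is restored precisely at the noise level given by (5). Over all regular Gallager codes it fails even for uniform noise, where monotonicity of the deficit is the only restriction on the rescaled local shape. For general sparse codes, monotonicity of the upper edge must be replaced by a triangle inequality, with a sharp factor of two. Arguments that rely on the shape of $\mathcal M$ therefore need more information about the code than sparsity and good distance.

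We have not optimized the degrees. It remains open which shapes occur for small degrees such as $(K,C)=(6,3)$, and whether $m_+(p)$ is monotone for the random ensemble at every fixed pair of degrees.
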